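# Entropy Statistics Approximate the Likelihood Ratio within a Constant Factor Only for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The divergence from a distribution to a tree model is a linear combination of marginal entropies. This makes the optimal test of a tree easy to compute and to calibrate. Many other hypotheses are zero sets of such combinations, and one might hope to test them in the same way at the cost of a constant factor. We show that the cost is either nothing or unbounded. If, on each alphabet, the nonzero weights in the limit law of an entropy statistic stay away from zero, then the component of its null hypothesis through the uniform distribution is a Bayesian network. No graphical structure or smoothness of the hypothesis is assumed. When this component is not a Bayesian network, no entropy statistic has a distribution-free limit on every alphabet. Moreover, on some fixed alphabet, every nonnegative one is almost powerless against alternatives that the likelihood ratio test detects with probability close to one.

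## I. INTRODUCTION

A composite hypothesis $\mathcal H$ on a finite alphabet can be tested by thresholding the divergence from the empirical distribution to $\mathcal H$. This generalized likelihood ratio test has optimal error exponents [2], but it requires a minimization over $\mathcal H$. For tree models the minimum is a linear combination of empirical entropies [3]. Unnikrishnan and Huang [1, Prop. II.8] differentiate this expression twice, observe that the normalized Hessian is a projection, and obtain a chi-square limit from which thresholds can be read off. One of their homogeneity statistics and their outlier statistic have the same form, being multiples of the mutual information between an observation and the label of its string.

Statistics of this form exist far more widely. Any list of conditional independences is the zero set of a sum of conditional mutual informations, and such sums have been proposed as substitutes for the likelihood in ancestral graph models [4], [5]. Their Hessians need not be projections. This would do limited harm if the nonzero eigenvalues stayed between two positive constants. We ask for which hypotheses the coefficients can be chosen so that they do.

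The answer is that this is possible only for Bayesian networks, where the likelihood ratio is itself an entropy statistic (Theorem II.3). It follows that the Chow-Liu identity has no approximate version beyond Bayesian networks, even with a constant that depends on the alphabet (Theorem II.4). The coefficients may be arbitrary real numbers, so non-Shannon information inequalities are covered.

Earlier work treats particular statistics or exact formulas. Weighted chi-square limits for certain entropy combinations are derived in [6]. Rational maximum likelihood estimators single out the chordal graphs among undirected models [7], and are described in general in [8]. The works [9], [10] ask when an exact implication between entropy constraints can be relaxed to a linear inequality between entropies, whereas we compare entropies with the distance to the model. We know of no earlier classification that allows a constant factor.

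Our proof uses the characteristic imsets of [11]. The first case of Lemma A.2 is in substance the description of acyclic digraphs by inequalities due to Studený and Haws [12], building on [13]. We also borrow the parity construction of Geiger and Pearl [14] and the access structures of linear secret sharing [16]. The main new step is Lemma A.1, which turns a spectral gap into a constraint on such access structures.

Section II states the results, Section III works out examples, and Section IV concludes. The longer proofs are in the appendix.

**Notation:** Let $V$ be a finite set and $\mathsf Z$ a finite alphabet with at least two letters. We observe $n$ i.i.d. copies of $X=(X_v)_{v\in V}\in\mathsf Z^V$, with empirical distribution $\Gamma_n$. The uniform distribution is $\pi$. We write $\mu_S$ for the marginal of $\mu$ on $S\subseteq V$, and $\mu(h)$ for the expectation of a function $h$. The space $L_0^2(\mu)$ of mean-zero functions has inner product $\langle g,h\rangle=\mu(gh)$, and $P_S$ is conditional expectation given $X_S$. Intervals $[i,j]$ are sets of integers, $\mathbb I$ is the indicator function, and $\delta_S$ is the unit mass at the set $S$. An *up-set* is a family of sets closed under taking supersets.

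## II. WEAK CONVERGENCE AND EFFICIENCY OF ENTROPY STATISTICS

An *entropy statistic* is a function

$$f(\mu)=\sum_{\emptyset\ne S\subseteq V}a_S\,D(\mu_S\|\pi_S)$$

whose real coefficients $a_S$ do not depend on the alphabet. This is a general linear combination of marginal entropies, normalized so that $f(\pi)=0$. Every linear combination of conditional mutual informations has this form. For $\mu$ of full support put

$$\ell_\mu=\sum_S a_S\log\frac{\mu_S}{\pi_S},\qquad M_\mu=\sum_S a_SP_S .$$

We regard $M_\mu$ as a self-adjoint operator on $L_0^2(\mu)$ and call its eigenvalues the *weights* at $\mu$. We call $\mu$ *null* if $\ell_\mu\equiv0$. The following form of [1, Lemma II.1] explains these names.

**Lemma II.1.** *Let $\mu$ have full support. As $h\to0$ in $L^2_0(\mu)$,*

$$f(\mu(1+h))=f(\mu)+\langle\ell_\mu,h\rangle+\tfrac12\langle h,M_\mu h\rangle+O(\|h\|^3).\tag{1}$$

*If $\mu$ is not null, then $n|f(\Gamma_n)|\to\infty$ in probability under $\mu$. If $\mu$ is null, $h\in L_0^2(\mu)$ is fixed, and the observations are drawn from $\mu(1+h/\sqrt n)$, then*

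$$2nf(\Gamma_n)\xrightarrow{d.}\langle W+h,\,M_\mu(W+h)\rangle,\tag{2}$$

*where $W$ is a standard Gaussian vector in $L_0^2(\mu)$.*

For $h=0$ the limit is $\sum_j\theta_j\zeta_j^2$, where the $\theta_j$ are the weights and the $\zeta_j$ are independent standard normal variables.

Let $\mathcal N(\mathsf Z)$ be the set of null distributions, and let $\mathcal N^0(\mathsf Z)$ be its connected component containing $\pi$. If $f\ge0$, then (1) shows that $\mathcal N(\mathsf Z)$ is the set of full-support zeros of $f$, and that the weights there are nonnegative.

**Definition.** The statistic $f$ is *nondegenerate* if for every alphabet $\mathsf Z$ there is $\gamma_{\mathsf Z}>0$ such that all nonzero weights at all $\mu\in\mathcal N^0(\mathsf Z)$ have modulus at least $\gamma_{\mathsf Z}$. Otherwise it is *degenerate*.

The weights at $\pi$ are explicit. The space $L^2_0(\pi)$ is the orthogonal sum of the usual interaction spaces, indexed by nonempty $A\subseteq V$ and of dimension $(|\mathsf Z|-1)^{|A|}$. On the space indexed by $A$, the operator $P_S$ acts as $\mathbb I\{A\subseteq S\}$, so $M_\pi$ acts as

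$$\lambda(A)=\sum_{S\supseteq A}a_S .$$

We write $\mathcal F=\{A\neq\emptyset:\lambda(A)=0\}$.

### A. Tests for Bayesian networks

A *network* $G$ is a directed acyclic graph on $V$ together with a set $V_G\subseteq V$ containing every vertex that has a parent. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The model $\mathcal P(G)$ consists of the distributions

$$\mu(z)=|\mathsf Z|^{-|V\setminus V_G|}\prod_{v\in V_G}k_v(z_v\mid z_{\mathrm{pa}(v)})$$

with positive probability kernels $k_v$. When $V_G=V$ this is an ordinary Bayesian network. Vertices outside $V_G$ are roots required to be uniform, as in a goodness of fit test. Define

$$\mathcal F(G)=\{A:\ v\in A\subseteq\mathrm{fa}(v)\text{ for some }v\in V_G\},$$

$$f_G(\mu)=D(\mu\|\pi)-\sum_{v\in V_G}\big[D(\mu_{\mathrm{fa}(v)}\|\pi_{\mathrm{fa}(v)})-D(\mu_{\mathrm{pa}(v)}\|\pi_{\mathrm{pa}(v)})\big].$$

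The next statement is classical. For trees it gives [1, Prop. II.8].

**Proposition II.2.** *We have $f_G(\mu)=\inf_{\nu\in\mathcal P(G)}D(\mu\|\nu)$. The null set of $f_G$ is $\mathcal P(G)$, and all its weights there are $0$ or $1$.*

Our main result is a converse that requires only a gap at zero.

**Theorem II.3.** *If $f$ is a nondegenerate entropy statistic, then there is a network $G$ such that $\mathcal F=\mathcal F(G)$ and $\mathcal N^0(\mathsf Z)=\mathcal P(G)$ for every alphabet $\mathsf Z$.*

If $f$ vanishes on product distributions, then all singletons lie in $\mathcal F$, so $G$ is an ordinary Bayesian network.

### B. Comparison with the likelihood ratio test

Suppose that $f\ge0$ on every alphabet. Let $\mathcal H$ be the set of all its zeros, with or without full support, and let

$$\Delta(\mu)=\inf_{\nu\in\mathcal H}D(\mu\|\nu).$$

Since $\Delta(\Gamma_n)\le D(\Gamma_n\|\nu)$ for every $\nu\in\mathcal H$, the test $\{\Delta(\Gamma_n)>\eta\}$ has false alarm exponent at least $\eta$. By lower semicontinuity of $\Delta$, it is consistent against every $\mu$ with $\Delta(\mu)>\eta$. Likewise, the test $\{2n\Delta(\Gamma_n)>c_\alpha\}$ has asymptotic false alarm probability at most $\alpha$, where $c_\alpha$ is the upper $\alpha$-quantile of the chi-square law with $|\mathsf Z|^{|V|}-1$ degrees of freedom.

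**Theorem II.4.** *Let $f\ge0$ be degenerate. By Theorem II.3, this is the case unless $\mathcal N^0$ is a network model. Then there is a single alphabet on which the following hold.*

*(i) There is no finite $C$ such that $\Delta(\mu)\le Cf(\mu)$ for all $\mu$ of full support.*

*(ii) For all $\alpha,\epsilon\in(0,1)$ there are a null distribution $\nu$ and alternatives $\mu_n$ such that*

$$\liminf_{n\to\infty}\mathsf P_{\mu_n}\{2n\Delta(\Gamma_n)>c_\alpha\}\ge1-\epsilon,$$

$$\limsup_{n\to\infty}\ \sup_\tau\big|\mathsf P_{\mu_n}\{f(\Gamma_n)>\tau\}-\mathsf P_\nu\{f(\Gamma_n)>\tau\}\big|\le\epsilon .$$

*(iii) For every $K>1$ there are $\eta>0$ and $\mu$ with $\Delta(\mu)\ge K\eta$ such that every test $\{f(\Gamma_n)>\tau\}$ with false alarm exponent at least $\eta$ throughout $\mathcal H$ misses $\mu$ with probability tending to one.*

The supremum over $\tau$ in (ii) shows that better calibration cannot repair the test. Even a threshold chosen with knowledge of $\nu$ does not help.

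### C. Distribution-free thresholds

The method of [1] gives one threshold for a whole tree model because the limit law does not depend on the unknown distribution. Any distribution-free limit would serve this purpose, chi-square or not.

**Corollary II.5.** *Suppose that for each alphabet the limit law of $2nf(\Gamma_n)$ is the same under all $\mu\in\mathcal N^0(\mathsf Z)$. Then $\mathcal N^0$ is a network model.*

*Proof:* The characteristic function $\prod_j(1-2\mathrm i t\theta_j)^{-1/2}$ determines the nonzero weights. They are therefore the same as at $\pi$, and $f$ is nondegenerate. ∎

### D. Conditional independence hypotheses

Consider a list of statements $X_B\perp X_C\mid X_D$. Call a nonempty set $A$ *free* if there is no listed statement for which $A$ lies in $B\cup C\cup D$ and meets both $B$ and $C$.

**Corollary II.6.** *Suppose the free sets are not of the form $\mathcal F(G)$. Let $f\geq0$ be any entropy statistic whose full-support zeros, on every alphabet, are the full-support distributions satisfying the list. Then $f$ is degenerate, and Theorem II.4 applies. This covers every undirected graph that is not chordal, and every directed maximal ancestral graph that is not Markov equivalent to a directed acyclic graph.*

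*Proof:* On the alphabet $\{\pm1\}$ let $\mu=\pi(1+\frac12\prod_{v\in A}z_v)$. Every entropy statistic satisfies $f(\mu)=\lambda(A)D(\mu\|\pi)$. Applying this to the listed conditional mutual informations shows that $\mu$ satisfies the list exactly when $A$ is free. Applying it to $f$ shows that $\mathcal F$ is the family of free sets, so $f$ is degenerate by Theorem II.3.

For an undirected graph the free sets are the cliques. Suppose they equal $\mathcal F(G)$, and take the last vertex of a chordless cycle in a topological order of $G$. Its two neighbors on the cycle are its parents. The three vertices then form a member of $\mathcal F(G)$ that is not a clique, a contradiction.

For a directed maximal ancestral graph the free sets are its parametrizing sets. These determine the Markov equivalence class, and they equal $\mathcal F(G)$ for a directed acyclic graph $G$ [4, Thms. 3.1 and 3.2, Prop. 3.6]. ∎

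## III. EXAMPLES

All variables in this section take the values $\pm1$, and all computations are exact.

### A. Two marginal independences

Let $f=I(X_1;X_3)+I(X_2;X_4)$. Under $\nu$, let $(X_1,X_2)$ and $(X_3,X_4)$ be independent pairs of fair signs, each with correlation $t$. Then $M_\nu$ is the sum of the projections onto $X_1X_3$ and $X_2X_4$. These unit vectors have inner product $t^2$, so

$$2nf(\Gamma_n)\xrightarrow{d.}(1+t^2)\zeta_1^2+(1-t^2)\zeta_2^2 .$$

In the direction $X_1X_3-X_2X_4$, the ratio $\Delta/f$ tends to $1/(1-t^2)$, which exceeds $50$ at $t=0.99$.

No other nonnegative entropy statistic for this hypothesis is nondegenerate. Indeed, $V$ is free, but every vertex lies in a pair that is not free. This is impossible in a family $\mathcal F(G)$, so Corollary II.6 applies.

### B. Four statistics for one network

Each statistic below has null set $X_3\perp(X_1,X_2)$. Here $t$ is the correlation of $X_1$ and $X_2$.

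| Statistic | Nonzero weights |
|---|---|
| $f_1=I(X_1,X_2;X_3)$ | $1,\ 1,\ 1$ |
| $f_2=I(X_1;X_3)+2I(X_2;X_3\mid X_1)$ | $1,\ 2,\ 2$ |
| $f_3=I(X_1;X_3\mid X_2)+I(X_2;X_3\mid X_1)$ | $1-t,\ 1+t,\ 2$ |
| $f_1+f_3$ | $2-t,\ 2+t,\ 3$ |

Thus a distribution-free limit need not be chi-square, and a nondegenerate statistic need not be distribution-free. The statistic $f_3$ shows that a network can also be tested by a degenerate statistic.

## IV. CONCLUSION AND FUTURE WORK

Relaxing the projection property used in [1] to a spectral gap admits many new statistics but no new connected hypotheses. For a Bayesian network the best entropy statistic is the likelihood ratio. For any other connected hypothesis through the uniform distribution, the loss is unbounded.

Two questions remain open. First, our proof uses the gap on alphabets of size $2^m$ with $m$ possibly large, and we do not know whether a gap on the binary alphabet alone forces the same conclusion. Second, Theorem II.3 says nothing about components of the null set that do not contain the uniform distribution.

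## APPENDIX

### A. Proofs of Lemma II.1 and Proposition II.2

The marginal of $\mu(1+h)$ on $S$ is $\mu_S(1+P_Sh)$. Its divergence from $\pi_S$ is

$$D(\mu_S\|\pi_S)+\langle\log(\mu_S/\pi_S),h\rangle+\mu\big((1+P_Sh)\log(1+P_Sh)\big).$$

The last term is $\frac12\langle h,P_Sh\rangle+O(\|h\|^3)$, which gives (1). Under $\mu(1+h/\sqrt n)$, the central limit theorem gives $\sqrt n(\Gamma_n/\mu-1)\xrightarrow{d.}W+h$. Since $f(\mu)=\mu(\ell_\mu)$, this proves (2). If $\mu$ is not null, then either $f(\mu)\ne0$ or $\sqrt nf(\Gamma_n)$ has a normal limit with positive variance. This proves the lemma.

If $\nu\in\mathcal P(G)$ has kernels $k_v$, then $D(\mu\|\nu)-f_G(\mu)$ is the sum of the conditional divergences from $\mu(z_v\mid z_{\mathrm{pa}(v)})$ to $k_v$. This identifies $f_G$ and its null set. Now number $V$ in a topological order and let $\mu\in\mathcal P(G)$. Then

$$M_\mu=I-\sum_{v\in V_G}(P_{\mathrm{fa}(v)}-P_{\mathrm{pa}(v)}).$$

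By the Markov property, the $v$th summand is a projection onto a subspace of the range of $P_{[1,v]}-P_{[1,v-1]}$. These ranges are mutually orthogonal, so $M_\mu$ is a projection. ∎

### B. A lemma on parity distributions

By Möbius inversion there are unique integers $u_S$, $S\neq\emptyset$, such that

$$\sum_{S\supseteq A}u_S=\mathbb I\{A\in\mathcal F\}\qquad\text{for all }A\ne\emptyset.\tag{3}$$

For a family $\mathcal A$ of nonempty sets, write $a(\mathcal A)=\sum_{S\in\mathcal A}a_S$ and $u(\mathcal A)=\sum_{S\in\mathcal A}u_S$.

Let $\mathsf Z=\mathbb F_2^m$ and $E=\mathsf Z^V$. Let $E_S$ be the subspace of vectors supported on $S$, and put $e_\xi(z)=(-1)^{\xi\cdot z}$. A *system* is a list $\mathbf p=(p_1,\dots,p_k)$, $k\ge0$, of linearly independent vectors in $E$. Its span is denoted by $L$. It defines the full-support distributions

$$\mu_\rho=\pi\prod_{i=1}^k(1+\rho_ie_{p_i}),\qquad\rho\in[0,1)^k .$$

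The system is *admissible* if all of these are null. They then lie in $\mathcal N^0(\mathsf Z)$, because they form a connected set containing $\pi$. For $\xi\notin L$ define the up-set

$$\mathcal A(\mathbf p,\xi)=\{S:\xi\in E_S+L\}.$$

It consists of the sets $S$ for which $z_S$ determines $\xi\cdot z$ on the code $L^\perp$.

Sublists of admissible systems are admissible. So are direct sums, formed on the product of the alphabets, because $\ell_{\mu\otimes\mu'}(z,z')=\ell_\mu(z)+\ell_{\mu'}(z')$. Moreover,

$$\mathcal A(\mathbf p\oplus\mathbf p',\xi\oplus\xi')=\mathcal A(\mathbf p,\xi)\cap\mathcal A(\mathbf p',\xi').\tag{4}$$

**Lemma A.1.** *Let $f$ be nondegenerate, let $\mathbf p$ be admissible, and let $\mathcal A=\mathcal A(\mathbf p,\xi)$ with $\xi\notin L$. Then*

$$u(\mathcal A)=\mathbb I\{a(\mathcal A)=0\}.\tag{5}$$

*Proof: Step 1 (counting zero weights).* Suppose $k\ge1$. Write $p=p_k$ and $\mathbf p'=(p_1,\dots,p_{k-1})$, with span $L'$. Put $\mathcal A'=\mathcal A(\mathbf p',\xi)$ and $\mathcal A''=\mathcal A(\mathbf p',\xi+p)$, so that $\mathcal A=\mathcal A'\cup\mathcal A''$. Let $a'=a(\mathcal A')$, $a''=a(\mathcal A'')$ and $\beta=a(\mathcal A'\cap\mathcal A'')$. We claim that

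$$\mathbb I\{a'=0\}+\mathbb I\{a''=0\}=\mathbb I\{\beta=0\}+\mathbb I\{a(\mathcal A)=0\}.\tag{6}$$

Let $\nu_0$ be uniform on $L'^\perp$, and let $\nu_t=\nu_0(1+te_p)$ for $0\le t<1$. The functions $g=e_\xi$ and $g'=e_{\xi+p}$ are unit vectors in $L^2(\nu_t)$ with inner product $t$.

Under $\nu_0$, the conditional expectation of $e_y$ given $X_S$ is $e_y$ if $y\in E_S+L'$, and is zero otherwise. By Bayes' rule, under $\nu_t$ we have

$$P_Sg=\frac{\mathsf E_{\nu_0}[g+tg'\mid X_S]}{\mathsf E_{\nu_0}[1+te_p\mid X_S]}=\begin{cases}g,&S\in\mathcal A',\\ tg',&S\in\mathcal A''\setminus\mathcal A',\\0,&\text{otherwise.}\end{cases}$$

Here we used that a subspace containing two of $\xi$, $\xi+p$, $p$ contains the third. The same formula holds with the roles of $g$ and $g'$ exchanged. Hence the operator $M=\sum_Sa_SP_S$ on $L^2(\nu_t)$ satisfies

$$Mg=a'g+t(a''-\beta)g',\qquad Mg'=t(a'-\beta)g+a''g'.$$

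Its two eigenvalues on the span of $g,g'$ are real, and they are the roots of

$$(x-a')(x-a'')-t^2(a'-\beta)(a''-\beta).\tag{7}$$

Let $\theta$ be a root and $\phi\in\operatorname{span}(g,g')$ a corresponding eigenvector. Let $\mu=\mu_{(s,\dots,s,t)}$ and $s\uparrow1$, so that $\mu\to\nu_t$. Conditional expectations of $\phi$ under $\mu$ are bounded by $\max|\phi|$, and on the support of $\nu_t$ they converge to those under $\nu_t$. Hence, in the norm of $L^2(\mu)$, we have $\|(M_\mu-\theta)\phi\|\to0$, while $\|\phi\|$ has a positive limit. Also $\mu(\phi)=0$, since $\xi,\xi+p\notin L$. As $M_\mu$ is self-adjoint, $\theta$ is a limit of weights at points of $\mathcal N^0(\mathsf Z)$. Therefore $\theta=0$ or $|\theta|\ge\gamma_{\mathsf Z}$.

The roots of (7) are continuous in $t\in[0,1]$, so the number of zero roots is constant. At $t=0$ the roots are $a'$ and $a''$. At $t=1$ they are $\beta$ and $a'+a''-\beta=a(\mathcal A)$. This proves (6).

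*Step 2 (induction).* We prove (5) for every finite intersection $\mathcal B=\bigcap_j\mathcal A(\mathbf p^j,\xi^j)$ with each $\mathbf p^j$ admissible. The induction is on $\sum_j3^{k_j}$, where $k_j$ is the length of $\mathbf p^j$.

If all $k_j=0$, then $\mathcal B=\{S:S\supseteq A\}$, where $A$ is the union of the supports of the $\xi^j$. In this case (5) is (3).

Otherwise, say $k_1\ge1$. Split $\mathcal A(\mathbf p^1,\xi^1)=\mathcal A'\cup\mathcal A''$ as in Step 1. Let $\mathcal B'$ and $\mathcal B''$ be the intersections of $\mathcal A'$ and $\mathcal A''$ with the remaining factors. Since $2\cdot3^{k_1-1}<3^{k_1}$, the induction hypothesis applies to $\mathcal B'$, $\mathcal B''$ and $\mathcal B'\cap\mathcal B''$. Now apply (6) to the direct sum of all the systems, listing the last vector of $\mathbf p^1$ last. By (4),

$$\mathbb I\{a(\mathcal B)=0\}=u(\mathcal B')+u(\mathcal B'')-u(\mathcal B'\cap\mathcal B'')=u(\mathcal B).\qquad∎$$

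### C. A lemma on set families

For sets $B_1,\dots,B_r$ and $J\subseteq[1,r]$, write $B_J=\bigcup_{j\in J}B_j$. For $S\subseteq V$, write $J(S)=\{j:B_j\subseteq S\}$.

**Lemma A.2.** *Let $\mathcal F$ be a family of nonempty subsets of $V$ that is not of the form $\mathcal F(G)$. Then there are nonempty $B_1,\dots,B_r\subseteq V$ forming one of the following obstructions.*

*Path: $r\ge2$ and $B_1,B_r\notin\mathcal F$. For $|J|\ge2$, we have $B_J\in\mathcal F$ exactly when $J=\{j,j+1\}$ for some $j$.*

*Cycle: $r\ge3$. For $|J|\ge2$, we have $B_J\in\mathcal F$ exactly when $J=\{j,j+1\}$ for some $j$ or $J=\{1,r\}$.*

*Proof:* Assume that there is no cycle obstruction. We begin with two observations.

First, let $w$ be an integer function on the subsets of a finite set, with total sum zero and nonnegative sum on every up-set. By Hall's theorem, its negative units can be matched bijectively to positive units located at supersets. Telescoping each matched pair writes $w$ as a sum of *steps* $\delta_{P\cup\{i\}}-\delta_P$, with *base* $P$ and *head* $i\notin P$. Then

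$$\sum_{J\supseteq A}w_J=\#\{\text{steps with }i\in A\subseteq P\cup\{i\}\}.\tag{8}$$

Draw an arc from each element of each base to the corresponding head.

Second, suppose that the left side of (8) equals $\mathbb I\{B_A\in\mathcal F\}$ whenever $|A|\ge2$. Then this digraph is acyclic. A directed cycle of length two would make (8) at least $2$. A shortest directed cycle of greater length has no other arcs among its vertices, so by (8) it would be a cycle obstruction.

Now define $u$ by (3).

*Case 1: $u(\mathcal A)\ge0$ for every up-set $\mathcal A$ of nonempty sets.* Choose $u_\emptyset$ so that the total sum is zero, and decompose $u$ into steps, taking $B_v=\{v\}$. By (3) and (8), each vertex is the head of at most one step, and the digraph is acyclic. Take the heads as $V_G$ and the bases as parent sets. Then (8) gives $\mathcal F=\mathcal F(G)$, contrary to assumption.

*Case 2: some such up-set has negative sum.* Choose one, $\mathcal A$, that is minimal under inclusion, and put $d=-u(\mathcal A)>0$. Let $B_1,\dots,B_r$ be its minimal members. Set $w_\emptyset=0$, and set $w_J=\sum_{S:J(S)=J}u_S$ for $J\neq\emptyset$. The total sum of $w$ is $-d$, and

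$$\sum_{J\supseteq A}w_J=\mathbb I\{B_A\in\mathcal F\}\qquad(A\neq\emptyset).$$

An up-set of subsets of $[1,r]$ that omits a singleton $\{i\}$ has nonnegative $w$-sum, because its preimage under $S\mapsto J(S)$ is an up-set contained in $\mathcal A\setminus\{B_i\}$. Applying this to the family of all nonempty sets other than $\{i\}$ gives $w_{\{i\}}\le-d$.

For any $j$, the function $w+d\,\delta_{\{j\}}$ therefore decomposes into steps, and its digraph is acyclic. No base is empty, since the value at $\emptyset$ is zero. By (8), the index $i$ is the head of exactly

$$\mathbb I\{B_i\in\mathcal F\}+d\,\mathbb I\{i=j\}$$

steps. A source $s$ of the digraph is the head of no step, so $s\ne j$ and $B_s\notin\mathcal F$.

In particular some $B_j$ lies outside $\mathcal F$. Carry out the construction with this $j$, and let $s$ be a source. Every $i\ne j$ has an outgoing arc, because the value at $\{i\}$ is negative. By acyclicity there is a directed path from $s$ to $j$, and a shortest one has no other arcs among its vertices. By (8) it is a path obstruction. ∎

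### D. Proof of Theorem II.3

*Step 1: $\mathcal F=\mathcal F(G)$ for some network $G$.* Suppose not, and take $B_1,\dots,B_r$ from Lemma A.2. Let $q=r$ for a path and $q=r-1$ for a cycle. In both cases, the sets $J\subseteq[1,q]$ with $|J|\ge2$ and $B_J\in\mathcal F$ are exactly the consecutive pairs.

Take $\mathsf Z=\mathbb F_2^r$. Let $\xi_j$ have a one in the $j$th bit of each vertex of $B_j$ and zeros elsewhere, and put $Y_j=e_{\xi_j}$. For $i\le j$ consider the system

$$\mathbf p[i,j]=(\xi_l+\xi_{l+1})_{i\le l<j}.$$

Its distributions have density $\prod_{i\le l<j}(1+\rho_lY_lY_{l+1})$ with respect to $\pi$. Under $\pi$, given $X_S$, the signs $Y_l$ with $l\in J(S)$ are known and the others are independent and fair. Averaging out the latter gives

$$\frac{(\mu_\rho)_S}{\pi_S}=\prod(1+\rho_s\cdots\rho_{t-1}Y_sY_t),$$

where the product is over pairs $s<t$ of successive elements of $J(S)\cap[i,j]$. Hence $\mathbf p[i,j]$ is admissible if

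$$\omega(s,t):=\sum_{S:\ J(S)\cap[s,t]=\{s,t\}}a_S$$

vanishes whenever $i\le s<t\le j$.

We show that $\omega(s,t)=0$ for $1\le s<t\le q$, by induction on $t-s$. The system $\mathbf p[s+1,t]$ is admissible by the induction hypothesis; it is empty if $t=s+1$. For $\xi=\xi_s+\xi_{s+1}$ its up-set is

$$\mathcal A=\{S:\ s\in J(S),\ J(S)\cap[s+1,t]\ne\emptyset\}.$$

By inclusion-exclusion and (3),

$$u(\mathcal A)=\sum_{\emptyset\ne J\subseteq[s+1,t]}(-1)^{|J|-1}\,\mathbb I\{B_{J\cup\{s\}}\in\mathcal F\}=1.$$

Lemma A.1 now gives $0=a(\mathcal A)=\sum_{l=s+1}^t\omega(s,l)=\omega(s,t)$.

Thus $\mathbf p[1,q]$ is admissible. For a path, take $\xi=\xi_1$. The up-set is $\{S:J(S)\neq\emptyset\}$, and by inclusion-exclusion its $u$-sum is

$$\sum_{j=1}^r\mathbb I\{B_j\in\mathcal F\}-(r-1)\le-1 .$$

For a cycle, take $\xi=\xi_r+\xi_1$. The up-set is $\{S:r\in J(S),\ J(S)\cap[1,r-1]\ne\emptyset\}$, and its $u$-sum is $2$, contributed by $\{1,r\}$ and $\{r-1,r\}$. Both values contradict Lemma A.1.

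Fix $G$ with $\mathcal F=\mathcal F(G)$, and number $V$ in a topological order. By uniqueness in (3), on nonempty sets we have

$$u=\sum_{x\in V_G}(\delta_{\mathrm{fa}(x)}-\delta_{\mathrm{pa}(x)}).\tag{9}$$

*Step 2: $\mathcal P(G)\subseteq\mathcal N(\mathsf Z)$.* Let $G_v$ be obtained from $G$ by making all vertices after $v$ parentless and uniform. We prove by induction on $v$, for all alphabets at once, that every member of $\mathcal P(G_v)$ is null. We have $\mathcal P(G_0)=\{\pi\}$, and there is nothing to prove at a vertex outside $V_G$.

Let $v\in V_G$ and $\mu\in\mathcal P(G_v)$. Replacing $k_v$ by the uniform kernel gives a member $\mu'$ of $\mathcal P(G_{v-1})$, so

$$\ell_\mu(z)=\ell_\mu(z)-\ell_{\mu'}(z)=\sum_{T\subseteq[1,v-1]}b_T\log\big(|\mathsf Z|\,\mu(z_v\mid z_T)\big),\tag{10}$$

where $b_T$ is the sum of $a_S$ over all $S$ with $S\cap[1,v]=T\cup\{v\}$.

Let $\mathcal U$ be the collection of all families

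$$\mathcal T=\{T\subseteq[1,v-1]:\ y\in E_T+L\}.$$

Here the alphabet is any $\mathbb F_2^m$, the vector $y$ lies in $E_{\mathrm{pa}(v)}$, and $L$ is the span of a system in $E_{[1,v-1]}$ whose distributions all belong to $\mathcal P(G_{v-1})$. Such a system is admissible by the induction hypothesis.

Let $\xi$ be $y$ plus a nonzero vector supported on $v$. Its up-set is

$$\mathcal A=\{S:\ v\in S,\ S\cap[1,v-1]\in\mathcal T\}.$$

In (9), a vertex $x<v$ contributes nothing to $u(\mathcal A)$, because $v\notin\mathrm{fa}(x)$. A vertex $x>v$ contributes nothing, because membership in $\mathcal A$ does not depend on $x$. The vertex $v$ contributes $1$. By Lemma A.1,

$$\sum_{T\in\mathcal T}b_T=a(\mathcal A)=0\qquad\text{for every }\mathcal T\in\mathcal U.$$

The collection $\mathcal U$ is closed under intersection, by direct sums, and it contains the family of all subsets, by taking $y=0$. The indicators of its members therefore span an algebra of functions containing the constants. Write $T\sim T'$ if $T$ and $T'$ belong to the same members of $\mathcal U$. The algebra contains the indicator of each equivalence class, so $b$ sums to zero on each class. By (10), it remains to show that

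$$T\sim T'\quad\Longrightarrow\quad\mu(z_v\mid z_T)=\mu(z_v\mid z_{T'})\ \text{ for all }z.\tag{11}$$

Suppose that the two conditional distributions differ, and put $C=T\cap T'$. Then $X_v$ and $X_{T\triangle T'}$ are not conditionally independent given $X_C$. By the $d$-separation criterion [15, Sec. 3.2.2], the graph induced on $[1,v]$ has a path from $v$ to $T\triangle T'$ on which every collider is in $C$ or has a descendant in $C$, and no other interior vertex is in $C$. (A collider is an interior position at which both edges point inward.)

At each collider outside $C$, insert a trip down to a nearest descendant in $C$ and back. This gives a walk whose colliders are in $C$ and whose other interior vertices are outside $C$. Let $v=x_0,x_1,\dots,x_m$ be a shortest such walk ending in $T\triangle T'$, and say $x_m\in T\setminus T'$. By minimality, the walk does not return to $v$, and its interior non-colliders lie outside $T\cup T'$. Also $x_1\in\mathrm{pa}(v)$, since $v$ has no children in $[1,v]$.

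Use the alphabet $\mathbb F_2^m$. For $1\le l\le m$, let $\varepsilon_l$ be the unit vector of the $l$th bit of the vertex $x_l$. For each position $l\ge1$ that has an incoming edge of the walk, let

$$p_l=\varepsilon_l+\sum_{l'=l\pm1:\ x_{l'}\to x_l}\varepsilon_{l'} .$$

These vectors are triangular with respect to the topological order, hence linearly independent. Their distributions lie in $\mathcal P(G_{v-1})$, with kernel $2^{-m}\prod_{l:x_l=x}(1+\rho_le_{p_l})$ at the vertex $x$. Take $y=\varepsilon_1$, and let $\mathcal T\in\mathcal U$ be the resulting family.

The colliders cut the positions $1,\dots,m$ into nonempty segments. A vector lies in $L^\perp$ exactly when its walk bits are constant on each segment and each collider bit is the sum of the values on the two adjacent segments. On $L^\perp$, the first bit is therefore the sum of the last bit and all the collider bits. These belong to vertices of $T$, so $T\in\mathcal T$.

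On the other hand, let $z$ have all segment bits equal to one and all other bits zero. Then $z\in L^\perp$, $z_{T'}=0$ and $y\cdot z=1$, so $T'\notin\mathcal T$. Hence $T\not\sim T'$. This proves (11) and completes the induction.

*Step 3: $\mathcal N^0(\mathsf Z)=\mathcal P(G)$.* The model $\mathcal P(G)$ contains $\pi$ and is a connected, relatively closed submanifold of the open simplex, of dimension

$$N=\sum_{v\in V_G}(|\mathsf Z|-1)|\mathsf Z|^{|\mathrm{pa}(v)|}=\sum_{A\in\mathcal F}(|\mathsf Z|-1)^{|A|}=\dim\ker M_\pi .$$

By Step 2 it lies in $\mathcal N^0(\mathsf Z)$. The weights are continuous in $\mu$, so nondegeneracy gives $\dim\ker M_\mu=N$ throughout $\mathcal N^0(\mathsf Z)$.

The derivative of $\mu\mapsto\ell_\mu$ in the direction $\mu h$ is $M_\mu h$. By the implicit function theorem, near each point of $\mathcal P(G)$ the set $\mathcal N(\mathsf Z)$ is contained in an $N$-dimensional manifold. Having the same dimension, $\mathcal P(G)$ contains a neighborhood of that point in this manifold. Thus $\mathcal P(G)$ is both open and closed in $\mathcal N(\mathsf Z)$, and it equals $\mathcal N^0(\mathsf Z)$. ∎

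### E. Proof of Theorem II.4

Fix an alphabet on which there are arbitrarily small positive weights. The trace of $M_\nu$ is $\sum_Sa_S(|\mathsf Z|^{|S|}-1)$. It does not depend on $\nu$, and it is positive. Hence there is $\kappa>0$ such that the largest weight $\theta_1$ at every null $\nu$ is at least $\kappa$. Let $h_1$ be a unit eigenvector for $\theta_1$.

Choose a null $\nu$ with a weight $\theta\in(0,\kappa)$, and let $h$ be a unit eigenvector for $\theta$. We claim that, as $g\to0$ in $L^2_0(\nu)$,

$$\Delta(\nu(1+g))\ge\tfrac12\langle g,h\rangle^2-o(\|g\|^2).\tag{12}$$

Since $\nu\in\mathcal H$, Pinsker's inequality lets us restrict the infimum defining $\Delta$ to zeros $\nu(1+g')$ with $\|g'\|=O(\|g\|)$. For these, (1) gives

$$\theta\langle g',h\rangle^2\le\langle g',M_\nu g'\rangle=O(\|g\|^3).$$

Also

$$D(\nu(1+g)\,\|\,\nu(1+g'))=\tfrac12\|g-g'\|^2+O(\|g\|^3)\ge\tfrac12\langle g-g',h\rangle^2-O(\|g\|^3).$$

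Together these prove (12).

(i) By (1) and (12), the lower limit of $\Delta/f$ along $\nu(1+th)$, $t\to0$, is at least $1/\theta$. The weight $\theta$ can be taken arbitrarily small.

(ii) Let $\zeta$ be standard normal. Before choosing $\nu$, fix $K$ with $\mathsf P\{(\zeta+K)^2>c_\alpha\}\ge1-\epsilon$. Put $\mu_n=\nu(1+Kh/\sqrt n)$. The first assertion follows from (12) and the central limit theorem.

By (2), the limits of $2nf(\Gamma_n)$ under $\nu$ and under $\mu_n$ are $Q+\theta\zeta^2$ and $Q+\theta(\zeta+K)^2$. Here $Q$ is independent of $\zeta$ and has an independent summand $\theta_1\zeta_1^2$. Consequently $Q$ falls in any interval of length $s$ with probability at most $\sqrt{s/\kappa}$. The two limiting distribution functions are therefore continuous, and they differ by at most

$$\sqrt{\theta/\kappa}\ \mathsf E\,|2K\zeta+K^2|^{1/2}.$$

This is less than $\epsilon$ for small $\theta$. Convergence to a continuous distribution function is uniform, which gives the second assertion.

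(iii) Choose $\nu$ with $4K\theta<\kappa$. For small $\eta$ put

$$\mu'=\nu(1+\sqrt\eta\,h_1),\qquad\mu=\nu(1+2\sqrt{K\eta}\,h).$$

As $\eta\to0$, we have $D(\mu'\|\nu)\sim\eta/2$, $f(\mu')\sim\theta_1\eta/2$ and $f(\mu)\sim2K\theta\eta$. By (12), $\Delta(\mu)\ge(2-o(1))K\eta$. We can therefore fix $\eta$ so that

$$D(\mu'\|\nu)<\eta,\qquad f(\mu)<f(\mu'),\qquad\Delta(\mu)\ge K\eta .$$

If $\tau<f(\mu')$, Sanov's theorem bounds the false alarm exponent under $\nu$ by $D(\mu'\|\nu)<\eta$. Every permitted threshold thus satisfies $\tau\ge f(\mu')>f(\mu)$, and the law of large numbers gives $\mathsf P_\mu\{f(\Gamma_n)>\tau\}\to0$. ∎
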